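# Mean-field theory bounds the edge of chaos of Gaussian tanh networks at every width

Claude

*Autonomous unpublished manuscript*

**Abstract.** For deep networks with a saturating activation, the finite-width shift of the edge of chaos has been studied by simulation and by expansions in the inverse width $1/N$, in which terms of both signs compete. We settle its direction without expanding, for fully connected tanh and erf networks with Gaussian weights and biases. If the first layer carries a non-zero steady signal $q^*$, the typical growth of an infinitesimal distance is strictly smaller than mean-field theory predicts, for all such variances, every depth and every sequence of widths. A corresponding bound holds for volumes of every dimension. No finite width is therefore chaotic where the infinite network is ordered or critical. On the mean-field edge of chaos with non-zero bias variance, a network of any fixed width almost surely shrinks the image of its whole input space at an exponential rate. For tanh and $N\ge2$ we also prove that the mean-field growth rate is too large by at most $C\sqrt{1+q^*}/N$, with an absolute constant $C$. The direction of the shift is not universal. We construct an analytic activation with the same qualitative shape as tanh for which very wide networks are chaotic inside the mean-field ordered phase.

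## I. Introduction

The variances $\sigma_w^2$ and $\sigma_b^2$ of the initial weights and biases decide what a deep network does to two nearby inputs. At infinite width each layer multiplies their squared distance by a number $\chi_1$, and the line $\chi_1=1$ separates an ordered phase from a chaotic one [1–3]. This mean-field edge of chaos is used to initialise networks whose width $N$ is finite and may be far smaller than their depth. It is then natural to ask which predictions of the infinite network hold exactly for the finite one.

For linear and ReLU-type activations the answer is known. The growth factors of different layers are independent, and the typical growth rate can be computed at every width [4–6]. For a saturating activation the factors depend on the size of the signal and on its alignment with the perturbation, and both fluctuate with depth. Perturbation theory treats these fluctuations order by order in depth over width [7, 8], and diffusion limits treat networks whose width and depth diverge together [9]. Ref. [8] found no displacement of the critical point at the order considered, whereas simulations of tanh networks show that narrow networks are more ordered [10].

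Caesar [11] reconciled these findings by separating the typical distance from the mean distance. That work derives a typical growth rate $\ln\chi_1+a_1/N$ and, taking $a_1$ to be negative, concludes that the edge moves to larger weight variance. However, $a_1$ is a sum of four terms, and for tanh two of them are positive. The expansion also fails for narrow networks and for small signals, a regime that includes the usual choice $(\sigma_w^2,\sigma_b^2)=(1,0)$.

We prove that for Gaussian tanh and erf networks the mean-field growth rate is an upper bound on the typical rate at every width, down to $N=1$, over the whole phase diagram. This is the counterpart for deep networks of the mean-field bound on the critical temperature of a ferromagnet [12]. For tanh and $N\ge2$ we add a lower bound that is uniform over the phase diagram, and the two bounds confine the finite-width edge of chaos. We then show that the shape of the activation does not suffice for the upper bound: for another sigmoid, the edge of very wide networks moves the opposite way.

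## II. Model

### A. Mean-field edge of chaos

Layer $\ell$ has $N_\ell$ neurons, with pre-activations

$$z^{(\ell+1)}=W^{(\ell+1)}\phi(z^{(\ell)})+b^{(\ell+1)}.\tag{1}$$

The entries $W^{(\ell+1)}_{ij}\sim\mathcal N(0,\sigma_w^2/N_\ell)$ and $b_i^{(\ell+1)}\sim\mathcal N(0,\sigma_b^2)$ are independent, with $\sigma_w>0$ and $\sigma_b\ge0$. The first layer $z^{(0)}$ is an affine function of the input, also with independent centred Gaussian weights and biases.

We call $\phi$ a *sigmoid* if it is odd, bounded and continuously differentiable, if $0<\phi'\le1$, and if $\phi'$ is non-increasing in $|z|$. We also require $|\ln\phi'|$ to grow at most quadratically, which makes all logarithms below integrable. The main examples are tanh and erf. We normalise the latter as $\phi(z)=\int_0^ze^{-t^2/2}dt$; other normalisations only rescale the variances.

With $\zeta$ a standard Gaussian, put

$$V(Q)=\mathbb E\,\phi(\sqrt Q\zeta)^2,\qquad P(Q)=\mathbb E\,\phi'(\sqrt Q\zeta)^2,\qquad F(Q)=\sigma_w^2V(Q)+\sigma_b^2.\tag{2}$$

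The derivative of $\phi(z)^2$ with respect to $z^2$ is $\phi\phi'/z$, which is positive and decreases with $|z|$. Hence $V$ and $F$ are increasing and concave. The steady signal $q^*$ is the largest fixed point of $F$, and

$$\chi_1=\sigma_w^2P(q^*).\tag{3}$$

For tanh and erf, $q^*>0$ unless $\sigma_b=0$ and $\sigma_w\le1$.

### B. Finite width: distances and volumes

Perturb the input infinitesimally in $k$ independent directions, and let $\delta_j\in\mathbb R^k$ collect the resulting derivatives of $z_j$. Given the earlier layers, the pairs $(z_j,\delta_j)$ of layer $\ell$ are independent centred Gaussian vectors with a common law. We write $Q_\ell$ for the variance of $z_j$, $D_\ell$ for the covariance matrix of $\delta_j$, and $K_\ell$ for their cross-covariance. Then

$$\begin{aligned}
Q_{\ell+1}&=\sigma_b^2+\frac{\sigma_w^2}{N_\ell}\sum_j\phi(z_j)^2,\qquad
D_{\ell+1}=\frac{\sigma_w^2}{N_\ell}\sum_j\phi'(z_j)^2\,\delta_j\delta_j^{\mathsf T},\\
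K_{\ell+1}&=\frac{\sigma_w^2}{N_\ell}\sum_j\phi(z_j)\phi'(z_j)\,\delta_j .
\end{aligned}\tag{4}$$

The initial values are deterministic, with $Q_0>0$ and $D_0$ positive definite. For $k=1$, Eq. (4) is the chain used in Ref. [11] at small distance, and $D_\ell$ is the squared distance. In general $\det D_\ell$ is a squared $k$-dimensional volume. Its typical value is $\exp\mathbb E\ln\det D_\ell$.

After the first layer, $Q_\ell$ lies in $I=[\sigma_b^2,\ \sigma_b^2+\sigma_w^2\sup\phi^2]$. The conditional mean of $Q_{\ell+1}$ is $F(Q_\ell)$, so Jensen's inequality gives

$$\mathbb E\,Q_\ell\le q^*\quad\text{for all }\ell\text{ if }Q_0=q^*.\tag{5}$$

For $k=1$, let $D^\perp_\ell=D_\ell-K_\ell^2/Q_\ell$ be the part of the squared distance that is not aligned with the signal. At constant width $N$ we define the upper and lower drifts $\mu_N^+$ and $\mu_N^-$ as the upper and lower limits of $L^{-1}\mathbb E\ln D_L$ as $L\to\infty$. Here we take $D_0^\perp>0$, and $Q_0=q^*$ whenever $q^*>0$. The network is *ordered* if $\mu_N^+<0$ and *chaotic* if $\mu_N^->0$.

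## III. Results

### A. The mean-field bound

Let $\nu(Q)=\operatorname{Var}[\phi'(\sqrt Q\zeta)^2]$, which is positive for $Q>0$.

**Theorem 1.** *Let $\phi$ be tanh or erf, and let $Q_0=q^*>0$. For every $k\ge1$, every depth $L\ge1$ and all widths $N_0,\dots,N_{L-1}\ge k$,*

$$\mathbb E\ln\frac{\det D_L}{\det D_0}\ \le\ kL\ln\chi_1-\sum_{\ell<L}\frac{k}{2N_\ell}\big[k-1+\mathbb E\,\nu(Q_\ell)\big].\tag{6}$$

*In particular, for $k=1$ the typical squared distance is strictly smaller than $\chi_1^LD_0$. For any other $Q_0>0$, Eq. (6) holds with an added constant. This constant is independent of the depth and the widths, and locally bounded in $Q_0$.*

Two effects compete in Eq. (6). The growth factor of a layer is a fluctuating average, and this lowers its typical value. But the signal fluctuates too, and $\ln P$ is convex and decreasing (Sec. S1.1). By Eq. (5),

$$\mathbb E\ln P(Q_\ell)\ge\ln P(q^*),\tag{7}$$

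so the fluctuations of the signal push the network towards chaos. Near the end of the edge of chaos the two effects have the same size to leading order.

We compare each effect with a linear network, in which both the signal and the distance lose

$$c_N=-\mathbb E\ln\frac1N\sum_{j\le N}\zeta_j^2=\ln\frac N2-\psi\Big(\frac N2\Big)\sim\frac1N$$

per layer on the logarithmic scale [4]. Here $\psi$ is the digamma function. A sigmoid makes the distance lose more than $c_N$ and the signal lose less. In the next two lemmas, $N$, $Q$ and $D$ belong to one layer, $Q_+$ and $D_+$ belong to the next, and expectations are conditional on $(Q,D,K)$.

**Lemma 1 (distance).** *For any sigmoid and any alignment $K$,*

$$\mathbb E\ln\frac{\det D_+}{\det D}\le k\big[\ln(\sigma_w^2P(Q))-c_N\big]-\frac{k}{2N}\big[k-1+\nu(Q)\big].\tag{8}$$

*Proof.* Put $a_j=\phi'(z_j)^2$ and $\eta_j=D^{-1/2}\delta_j$. Each $\eta_j$ is standard Gaussian in $\mathbb R^k$, and the ratio of determinants is $\det(\sigma_w^2N^{-1}\sum_ja_j\eta_j\eta_j^{\mathsf T})$.

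We first show that making $\eta_j$ independent of $z_j$ can only raise the expected logarithm. Add $\varepsilon$ times the identity to the sum, and condition on all pairs but the $j$th. If $M$ is the remaining matrix, the $j$th term adds $\ln(1+a_jb_j)$ to the log-determinant, where $b_j=\eta_j^{\mathsf T}M^{-1}\eta_j$. Moreover,

$$\mathbb E\ln(1+a_jb_j)=\int_0^\infty\!\!\int_0^\infty\frac{\Pr(a_j>s,\ b_j>t)}{(1+st)^2}\,ds\,dt .$$

The event $a_j>s$ is a symmetric slab, and the event $b_j\le t$ is a symmetric convex set. By the Khatri–Šidák inequality [13], two such events are non-negatively correlated under any centred Gaussian law. Hence $\Pr(a_j>s,b_j>t)\le\Pr(a_j>s)\Pr(b_j>t)$. We apply this to each $j$ in turn and let $\varepsilon\downarrow0$.

With $\eta$ independent of $z$, the average over $\eta$ of the log-determinant is a concave symmetric function of $(a_1,\dots,a_N)$. It can therefore only increase when each $a_j$ is replaced by their mean $\bar a$. The determinant of $\sum_j\eta_j\eta_j^{\mathsf T}$ is a product of chi-squared variables with $N,\dots,N-k+1$ degrees of freedom. The left side of Eq. (8) is thus at most

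$$k\,\mathbb E\ln(\sigma_w^2\bar a)-kc_N-\sum_{i=0}^{k-1}\Big[\psi\Big(\frac N2\Big)-\psi\Big(\frac{N-i}2\Big)\Big].$$

The $i$th bracket is at least $i/N$, because $\psi'(x)>1/x$. Finally, $\ln x+x^2/2$ is concave on $(0,1]$, so $\mathbb E\ln\bar a\le\ln P(Q)-\nu(Q)/(2N)$. ∎

**Lemma 2 (signal).** *For any sigmoid,*

$$\mathbb E\ln Q_+\ge\ln F(Q)-c_N .\tag{9}$$

*Proof.* We use the single-crossing argument of Karlin and Novikoff [14]. Write $Q_+/F(Q)=N^{-1}\sum_jy(\zeta_j^2)$, with $y(t)=[\sigma_b^2+\sigma_w^2\phi(\sqrt{Qt})^2]/F(Q)$. The function $y$ increases, $y(t)/t$ decreases, and $\mathbb E\,y(\zeta^2)=\mathbb E\,\zeta^2$. So $y(t)-t$ is non-negative below some $t_0>0$ and non-positive above it. For any differentiable concave $\Theta$,

$$\Theta(y(t))-\Theta(t)\ge\Theta'(y(t))\,[y(t)-t]\ge\Theta'(y(t_0))\,[y(t)-t].$$

At $t=\zeta^2$ the right side has mean zero. Replacing the terms $y(\zeta_j^2)$ by $\zeta_j^2$, one at a time, can therefore only lower the expected logarithm of their sum. ∎

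When the two lemmas are combined, $c_N$ cancels. What remains is an inequality between mean-field quantities, in which the width does not appear.

**Lemma 3 (mean-field inequality).** *Let $\phi$ be tanh or erf, and let $q^*>0$. There is a $\theta\in[0,1/q^*]$ such that*

$$\ln\frac{\sigma_w^2\,Q\,P(Q)}{F(Q)}\le\ln\chi_1+\theta\,[Q-F(Q)]\qquad\text{for all }Q>0.\tag{10}$$

Only this step uses the particular activation. It is proved in Sec. S1 of the Supplemental Material.

*Proof of Theorem 1.* Let $U(Q)=\ln Q-\theta Q$. Since $F(Q)=\mathbb E\,Q_+$, Eqs. (9) and (10) give

$$\ln(\sigma_w^2P(Q))-c_N\le\ln\chi_1+\mathbb E\,U(Q_+)-U(Q).$$

We insert this in Eq. (8) and sum over the layers. The result is Eq. (6) with the extra term $k[\mathbb E\,U(Q_L)-U(Q_0)]$. As $U$ is bounded above on $I$, this proves the statement for general $Q_0$. If $Q_0=q^*$, concavity of $U$ gives

$$\mathbb E\,U(Q_L)-U(q^*)\le(1/q^*-\theta)\,(\mathbb E\,Q_L-q^*),$$

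which is non-positive by Eq. (5). ∎

In the remaining case $q^*=0$ we have $\chi_1=\sigma_w^2$ and $P\le1$, so Lemma 1 alone gives $\mu_N^+\le\ln\chi_1-c_N$. For tanh and erf, therefore,

$$\mu_N^+\le\ln\chi_1\qquad\text{for all }N\ge1,\ \sigma_w>0,\ \sigma_b\ge0.\tag{11}$$

If $\sigma_b>0$, Theorem 1 improves this to $\mu_N^+\le\ln\chi_1-c/N$, where $c=\frac12\min_I\nu>0$.

At zero bias, Eq. (11) is nearly attained. Take tanh with $1<\sigma_w^2<e^{c_N}$. The signal is dominated by that of a linear network and tends to zero almost surely, so the drift is $\ln\sigma_w^2-c_N$. Meanwhile $\ln\chi_1\sim(\sigma_w^2-1)^2/3$. As $\sigma_w^2$ approaches $e^{c_N}$, the gap in Eq. (11) approaches a value asymptotic to $1/(3N^2)$. No correction of order $1/N$ can hold uniformly over the phase diagram.

### B. The finite-width edge of chaos

The mean-field bound cannot be far from the truth.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\phi=\tanh$, $k=1$, $Q_0=q^*>0$ and $D_0^\perp>0$. For every depth and all widths $N_\ell\ge2$,*

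$$\mathbb E\ln\frac{D_L}{D_0^\perp}\ge L\ln\chi_1-C\sqrt{1+q^*}\sum_{\ell<L}\frac1{N_\ell}.\tag{12}$$

The proof (Sec. S2) follows $D^\perp$ in place of $D$. Alignment can only lower the growth of $D$ and can only raise that of $D^\perp$, so it can be removed from both bounds.

For tanh with $q^*>0$ and $N\ge2$, the drift can thus vanish only in the strip

$$0<\ln\chi_1\le\frac{C\sqrt{1+q^*}}{N}.\tag{13}$$

The expansion of Ref. [11] requires $N[1-F'(q^*)]\gg1$, whereas Eq. (13) has no such condition.

To convert the strip into a shift, write $\chi_1=H(q^*)(1-\sigma_b^2/q^*)$, where $H=QP/V$ is increasing (Sec. S1.1). At fixed $\sigma_b>0$, $\chi_1$ therefore has a positive derivative in $\sigma_w^2$. Let $\sigma_c^2$ be the mean-field critical value. There are constants $c',C'>0$, depending only on $\sigma_b$, such that a network of any width is ordered for $\sigma_w^2\le\sigma_c^2+c'/N$, while for large $N$ it is chaotic at $\sigma_c^2+C'/N$. At zero bias and large $N$, Eq. (12) gives chaos at a distance of order $N^{-1/2}$ above $\sigma_w^2=1$. Both scales agree with Ref. [11].

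### C. What is lost on the edge of chaos

Theorem 1 concerns infinitesimal perturbations, but it controls finite ones at large depth.

**Corollary.** *Let $\phi$ be tanh or erf, with $\sigma_b>0$, $\chi_1\le1$ and a constant width $N\ge1$. Let $d_L$ be the diameter of the set of activation vectors $\phi(z^{(L)})$ produced by all possible inputs. Then, almost surely,*

$$\limsup_{L\to\infty}\frac1L\ln d_L^2\le\ln\chi_1-\frac cN<0 .$$

The proof is in Sec. S3. On the mean-field edge of chaos, distances in the infinite network decay only as a power of the depth [3]. At non-zero bias, every finite network there loses its whole input space exponentially fast.

The bound on typical growth also applies to gradients, by the symmetry noted in Ref. [11]. If $J$ is a square Jacobian and $u$ is an independent standard Gaussian vector, then $\|J^{\mathsf T}u\|$ and $\|Ju\|$ have the same law.

The case $k>1$ of Theorem 1 limits what a shift can achieve. At constant width, typical $k$-dimensional volumes shrink exponentially unless

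$$\ln\chi_1\ge\frac{k-1}{2N}.\tag{14}$$

The rule Crinit of Ref. [11] sets $\ln\chi_1=-a_1/N$. With the value $a_1=-1.68$ quoted there, all volumes of dimension $k\ge5$ shrink, at every width. An initialisation that is to preserve many input directions needs a shift that grows with their number.

### D. A sigmoid with the opposite shift

Lemmas 1 and 2 hold for every sigmoid, so Theorem 1 extends to any sigmoid that satisfies Eq. (10). Some further condition of this kind is needed.

**Theorem 3.** *For every $A>0$ there are a real-analytic sigmoid and a point of its mean-field edge of chaos, with $\sigma_b>0$, such that*

$$\mu_N^-\ge\ln\chi_1+\frac AN$$

*for all sufficiently large $N$, uniformly in a neighbourhood of that point. At that point $\partial\chi_1/\partial\sigma_w^2>0$. Sufficiently wide networks are therefore chaotic on an interval of weight variances below the mean-field critical value, of length at least a constant times $1/N$.*

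The activation is odd, bounded, increasing and concave on the positive axis, and its variance map has a single, globally attracting fixed point. It is built from a slight bend near the origin and a hard saturation far in the tail (Sec. S4). The bend reduces the signal and the distance about equally, whereas the saturation reduces the signal about twice as much as the distance. An upward fluctuation of the signal switches on the saturation, which removes the fluctuation at a small cost to the distance. Repeated over the layers, this gain outweighs the usual finite-width loss.

## IV. Discussion

For Gaussian tanh and erf networks, finite width never raises the typical growth rate above its mean-field value. A mean-field calculation that finds order or criticality thus certifies order at every finite width. For tanh and $N\ge2$ the error of the calculation is at most of order $\sqrt{1+q^*}/N$ per layer, however deep the network is.

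The inequality between the mean of a logarithm and the logarithm of a mean does not by itself explain the direction of the shift. It accounts for Lemma 1, but the same inequality lowers the typical signal, and a smaller signal meets steeper slopes. The balance depends on the activation, as Theorem 3 shows. That example is one of principle: its signal relaxes very slowly, and the widths at which our proof applies are far beyond practical sizes.

Our results concern fully connected networks with Gaussian weights at initialisation. We have not shown that the drift changes sign only once near the mean-field line. We make no claim about the mean over networks or about training. Whether the bound holds for orthogonal weights remains open, since Lemmas 1 and 2 both use the conditional independence of the neurons.

# Supplemental Material

## S1. Proof of the mean-field inequality

Here $\phi$ is tanh or erf, and we write

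$$R=V/Q,\qquad S=1/R,\qquad H=SP .$$

All three equal $1$ at $Q=0$. For erf, $P=(1+2Q)^{-1/2}$ and $V=\arcsin[Q/(1+Q)]$.

### S1.1. Three properties

Both $\phi'^2$ and $\sup\phi^2-\phi^2$ are positive mixtures of the functions $e^{-sz^2/2}$, $s>0$. For tanh they are $\operatorname{sech}^4z$ and $\operatorname{sech}^2z$. The claim follows from $\cosh z=\prod_{n\ge1}[1+z^2/(\pi^2(n-\frac12)^2)]$, because a negative power of each factor is the Laplace transform in $z^2$ of a gamma law. For erf, polar coordinates give $\phi^2=2\int_0^{\pi/4}(1-e^{-z^2/(2\cos^2t)})\,dt$.

**(a) $P$ is decreasing and log-convex, and $QP$ is concave.** Indeed, $P$ is a mixture of the functions $(1+sQ)^{-1/2}$, each of which has these properties.

**(b) $S$ is concave and $S'>0$.** Since

$$(1+sQ)^{-1/2}=\frac2\pi\int_0^{\pi/2}\frac{dt}{1+sQ\sin^2t},$$

$V$ is a positive mixture of the functions $Q/(Q+b)$, $b>0$. Hence $S$ is proportional to a harmonic mean of the affine functions $Q+b$.

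**(c) $H$ is increasing, and so $P\ge R$.** For erf, $H=\tan V/V$. For tanh, Gaussian integration by parts gives $QP=\mathbb E[r(z)\tanh^2z]$, where $z=\sqrt Q\zeta$ and $r(z)=z(\coth z-\frac13\tanh z)$. For $z>0$ and $t=\tanh z$,

$$z\le t+\frac{t^3}{3(1-t^2)}\le\frac{t(3-t^2)}{(1-t^2)(3+t^2)} .$$

The first step is the series of $\operatorname{artanh}t$, and the inequality between the outer terms says that $r'(z)\ge0$. Now $H$ is the mean of $r$ under the weight $\tanh^2z\,e^{-z^2/2Q}$. Raising $Q$ multiplies this weight by an increasing function of $|z|$, so it raises $H$.

### S1.2. Removing the bias

We prove below that for every $q>0$ there is a $\theta_0\ge0$ with

$$\ln\frac{H(Q)}{H(q)}\le\theta_0\,(Q-qy)\quad\text{for all }Q>0,\qquad y=\frac{V(Q)}{V(q)}.\tag{S1}$$

We first deduce Lemma 3 from it. Take $q=q^*$, and put $\beta=\sigma_b^2/q\in[0,1)$ and $f=qV'(q)/V(q)\in(0,1)$. The two sides of Eq. (S1) agree at $q$, and hence so do their derivatives. Therefore

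$$0\le\theta_0=\frac1q+\frac{P'(q)}{(1-f)P(q)}\le\theta_1\le\frac1q,\qquad\text{where }\theta_1=\frac1q+\frac{P'(q)}{P(q)}.$$

By the inequality of arithmetic and geometric means, $F(Q)=q[(1-\beta)y+\beta]\ge qy^{1-\beta}$. By (a), $\ln(QP)$ lies below its tangent at $q$, whose slope is $\theta_1$. Thus

$$\begin{aligned}
\ln\frac{QP(Q)}{F(Q)P(q)}&\le(1-\beta)\ln\frac{H(Q)}{H(q)}+\beta\ln\frac{QP(Q)}{qP(q)}\\
&\le(1-\beta)\theta_0(Q-qy)+\beta\theta_1(Q-q)\\
&=\theta_0[Q-F(Q)]+\beta(\theta_1-\theta_0)(Q-q).
\end{aligned}$$

Concavity of $F$ gives $Q-q\le[Q-F(Q)]/[1-F'(q)]$. Here $1-F'(q)=1-(1-\beta)f$ is positive and at least $\beta$. Equation (10) follows, with

$$\theta=\theta_0+\frac{\beta(\theta_1-\theta_0)}{1-F'(q)}\in[\theta_0,\theta_1].$$

### S1.3. Reduction to one change of sign

Fix $q>0$. By (b), $S$ lies below its tangent at $q$:

$$S(Q)\le S'(q)(Q+\alpha),\qquad\alpha=\frac{S(q)}{S'(q)}-q=\frac{qf}{1-f}.$$

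For $\gamma\in\{0,1\}$ we have $H=\gamma+S(P-\gamma R)$, and $P-\gamma R\ge0$ by (c). Hence

$$H\le\gamma+S'(q)\,G,\qquad G(Q)=(Q+\alpha)\,[P(Q)-\gamma R(Q)],$$

with equality and equal derivatives at $q$. In particular $G'(q)\ge0$. Since $V'(q)<R(q)$, there is a $\lambda\ge0$ for which

$$\Phi(Q)=G(Q)+\lambda\,[V(Q)-QR(q)]$$

satisfies $\Phi'(q)=0$. If $q$ is a global maximum of $\Phi$, then

$$H(Q)-H(q)\le\lambda S'(q)R(q)\,(Q-qy),$$

and Eq. (S1) follows from $\ln x\le x-1$. The advantage of $\Phi$ over $H$ is that it is linear in $P$ and $V$.

It suffices to verify, for one of the two values of $\gamma$:

1. $\Phi(0)\le\Phi(q)$;
2. for some $Q_1\in[0,\infty]$, $\Phi$ is convex below $Q_1$ and concave above it.

To see this, suppose first that $q>Q_1$. Then $q$ maximises $\Phi$ on the concave part, and on the convex part $\Phi$ is largest at an endpoint. Suppose instead that $q\le Q_1$. Then $\Phi$ is non-increasing on $[0,q]$, so by condition 1 it is constant there. By analyticity it is constant everywhere.

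For $\gamma=1$, condition 1 always holds, since $\Phi(0)=0\le G(q)=\Phi(q)$. For $\gamma=0$ it reads $\alpha\le(q+\alpha)P(q)$, that is,

$$f\le P(q).\tag{S2}$$

### S1.4. The erf network

Take $\gamma=0$. Since $V'=P/(1+Q)$, we have $f=P\sin V/V\le P$, which is Eq. (S2). Direct differentiation gives

$$(1+2Q)^{5/2}\,\Phi''(Q)=3\alpha-2-Q-\lambda\,\frac{2+3Q}{1+Q}\cdot\frac{1+2Q}{1+Q}.$$

The right side decreases in $Q$, which gives condition 2.

### S1.5. The tanh network: large signals

Let $m=1-V=\mathbb E\operatorname{sech}^2(\sqrt Q\zeta)$. The heat equation and the identity $(\operatorname{sech}^2)''=4\operatorname{sech}^2-6\operatorname{sech}^4$ give

$$P=\tfrac23m+\tfrac13V'.\tag{S3}$$

We use the Fourier integral $\operatorname{sech}^2z=\int_0^\infty\xi\cos(\xi z)\,d\xi/\sinh(\pi\xi/2)$. With $u=\xi^2/2$, it shows that $m$, $P$ and $R$ are the Laplace transforms in $u$ of

$$\rho(u)=\frac1{\sinh(\pi\xi/2)},\qquad p(u)=\frac{2+u}3\rho(u),\qquad\bar\rho(u)=\int_u^\infty\rho ,$$

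respectively. One integration by parts then yields

$$\Phi''(Q)=\int_0^\infty u^2\,w(u)\,e^{-uQ}du,\qquad w=p'+\alpha p+\gamma(\rho-\alpha\bar\rho)-\lambda\rho .\tag{S4}$$

Condition 2 holds if $w$ changes sign at most once, from negative to positive. Indeed, if the change is at $u_0$, then $e^{u_0Q}\Phi''(Q)$ is non-increasing. This is the simplest case of variation diminishing [15].

The function $m^{-2}$ is a power mean of order $-\frac12$ of affine functions, so it is concave. It has value $1$ and slope $2$ at zero, and hence its logarithmic derivative is at most $2/(1+2Q)$. With Eq. (S3) this gives

$$V'\le\frac m{1+2Q},\qquad P\ge\Big(1+\frac43Q\Big)V'.\tag{S5}$$

Bounding the Gaussian density by its maximum gives $m(6)\le2/\sqrt{12\pi}<\frac13$, so $S(6)<9$.

Now let $q\ge6$ and take $\gamma=0$. Since $(S-1)/Q$ decreases, $S(q)\le1+\frac43q$. Then $f=S(q)V'(q)\le P(q)$ by Eq. (S5), which is condition 1. Next, $p$ is log-convex, being a mixture of the inverse Laplace transforms $e^{-u/s}/\sqrt{\pi su}$ of $(1+sQ)^{-1/2}$. Therefore

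$$\frac wp=\frac{p'}p+\alpha-\frac{3\lambda}{2+u}$$

increases, which gives condition 2.

### S1.6. The tanh network: small signals

Let $q\le6$ and take $\gamma=1$, so that only condition 2 is needed. Concavity of $S$ makes $\alpha$ increase with $q$. It starts at $\frac12$, because $V=Q-2Q^2+O(Q^3)$. At $q=6$, Eq. (S5) gives $f\le\frac3{13}$ and so $\alpha\le\frac95$. Thus $\frac12\le\alpha\le2$.

In Eq. (S4) we now have $w/\rho=g_\alpha(\xi)-\lambda$, where

$$g_\alpha(\xi)=\frac43-\frac\pi{12}\Big(\xi+\frac4\xi\Big)\coth\frac{\pi\xi}2+\alpha\Big[\frac23+\frac{\xi^2}6-j(\xi)\Big],$$

$$j(\xi)=\frac{\bar\rho}{\rho}=\int_\xi^\infty t\,\frac{\sinh(\pi\xi/2)}{\sinh(\pi t/2)}\,dt .$$

The ratio in the integral lies between $(1-e^{-\pi\xi})e^{-\pi(t-\xi)/2}$ and $e^{-\pi(t-\xi)/2}$. Put $j_0=2\xi/\pi+4/\pi^2$ and $\epsilon=\coth(\pi\xi/2)-1=2/(e^{\pi\xi}-1)$. Then

$$(1-e^{-\pi\xi})j_0\le j\le j_0,\qquad j'=\frac\pi2(1+\epsilon)j-\xi\le\frac2\pi+\Big(\xi+\frac2\pi\Big)\epsilon .\tag{S6}$$

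Since $\sinh^{-2}(\pi\xi/2)\ge2\epsilon$, differentiating $g_\alpha$ gives

$$g_\alpha'\ge\Big[\frac{\alpha\xi}3+\frac\pi{3\xi^2}-b_\alpha\Big]+\epsilon\Big[\Big(\frac{\pi^2}{12}-\alpha\Big)\xi+\frac{\pi^2}{3\xi}-b_\alpha\Big],\qquad b_\alpha=\frac\pi{12}+\frac{2\alpha}\pi.\tag{S7}$$

By the inequality of arithmetic and geometric means, the first bracket is at least $(\pi\alpha^2/4)^{1/3}-b_\alpha$. We need four facts.

*(i) $g_{1/2}$ increases on $(0,\infty)$.* We have $(\pi/16)^{1/3}>0.581$ and $b_{1/2}<0.5802$. The second bracket in Eq. (S7) exceeds $2-b_{1/2}$.

*(ii) $g_1$ increases on $(0,2]$.* We have $(\pi/4)^{1/3}>0.92$ and $b_1<0.90$. The second bracket decreases in $\xi$ and exceeds $0.39$ at $\xi=2$.

*(iii) $g_\alpha$ increases on $[2,\infty)$ for all $\alpha\ge\frac12$.* The bound on $j'$ in Eq. (S6) decreases in $\xi$ and is below $0.65$ at $\xi=2$. So $\xi^2/6-j$ increases on $[2,\infty)$, and the claim follows from (i).

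*(iv) $g_1$ and $g_2$ are negative on $(0,2]$.* Equation (S6) and $\epsilon\ge2e^{-\pi\xi}$ give $g_\alpha\le g_\alpha^0-e^{-\pi\xi}h_\alpha$, where

$$g^0_\alpha=\frac43-\frac\pi{12}\Big(\xi+\frac4\xi\Big)+\alpha\Big(\frac23+\frac{\xi^2}6-j_0\Big),\qquad h_\alpha=\frac\pi6\Big(\xi+\frac4\xi\Big)-\alpha j_0 .$$

For $\alpha=1$ we have $g_1^0(2)=\frac83-\frac\pi3-\frac4\pi-\frac4{\pi^2}<-0.05$ and $h_1(2)>0$, and (ii) completes the argument. For $\alpha=2$, using $\xi^2\le2\xi$,

$$g_2^0\le1.8562-0.8683\,\xi-\frac{1.0471}{\xi}<-0.05 .$$

The function $h_2$ decreases, with $h_2(1.2)>0$ and $h_2(2)>-1.27$. Hence $-e^{-\pi\xi}h_2\le1.27\,e^{-1.2\pi}<0.03$ on $(0,2]$, which proves (iv).

Finally, $g_\alpha$ is affine in $\alpha$. For $\alpha\in[\frac12,1]$ it increases everywhere, by (i)–(iii). For $\alpha\in[1,2]$ it is negative on $(0,2]$ and increases afterwards, by (iii) and (iv). Since $\lambda\ge0$, in both cases $g_\alpha-\lambda$ changes sign at most once, from negative to positive. This proves Eq. (S1), and with it Lemma 3. ∎

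## S2. Proof of the lower bound

Consider one layer of width $N\ge2$, for any sigmoid. Let $\Lambda$ be the diagonal matrix with entries $a_j=\phi'(z_j)^2$, and let $\Pi$ be the projection orthogonal to the vector $\phi(z)$. Equation (4) and $\sigma_b^2\ge0$ give

$$D_+^\perp\ge\frac{\sigma_w^2}N\|\Pi\Lambda^{1/2}\delta\|^2,\qquad\delta=\frac KQz+\sqrt{D^\perp}\,\eta ,$$

where $\eta$ is standard Gaussian in $\mathbb R^N$ and independent of $z$.

Anderson's inequality [16] states that translating a centred Gaussian vector cannot increase the probability of a symmetric convex set. Given $z$, dropping the term $Kz/Q$ therefore makes the norm stochastically smaller. The matrix $\Lambda^{1/2}\Pi\Lambda^{1/2}$ is $\Lambda$ minus a positive matrix of rank one. By interlacing, its ordered eigenvalues dominate the $a_j$ with the largest, $a_{j^*}$, removed. With $n=NP(Q)$,

$$\mathbb E\ln\frac{D_+^\perp}{D^\perp}\ge\ln(\sigma_w^2P(Q))+\mathbb E\ln X,\qquad X=\frac1n\sum_{j\ne j^*}a_j\eta_j^2 .\tag{S8}$$

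The full sum $\sum_ja_j\eta_j^2$ has mean $n$, and the second moments of its terms add up to at most $3n$. The removed term is at most $\eta_{j^*}^2$, a squared standard Gaussian. Therefore

$$\mathbb E(X-1)\ge-\frac1n,\qquad\mathbb E(X-1)^2\le\frac6n+\frac6{n^2},\qquad\Pr(X<\tfrac12)\le e^{-n/96}+2e^{-n/8}.$$

For the last bound, either the full sum is below $3n/4$ or the removed term exceeds $n/4$. The first event is bounded by Chernoff's method, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

For all $X>0$,

$$\ln X\ge(X-1)-(X-1)^2-\ln^+\frac1{2X}.$$

Also, $nX$ is at least the second largest value $a_{(2)}$ times a squared standard Gaussian. By the Cauchy–Schwarz inequality, for $n\ge1$,

$$\mathbb E\ln X\ge-\frac7n-\frac6{n^2}-Ce^{-n/192}\big(1+\ln n+\|\ln a_{(2)}\|_2\big).\tag{S9}$$

Here and in the rest of this section, $C$ denotes absolute constants.

Now let $\phi=\tanh$. Then $a_j\ge e^{-4|z_j|}$ and $P(Q)\le Q^{-1/2}$. The second smallest of $N$ absolute values of standard Gaussians has $L^2$ norm at most $C/N$, as one sees by taking the minimum in each half of the sample. Hence $\|\ln a_{(2)}\|_2\le C\sqrt Q/N\le C/n$. For $n\ge1$, Eq. (S9) gives $\mathbb E\ln X\ge-C/n$. For $n<1$, the same bound follows from $\mathbb E\ln X\ge\mathbb E\ln a_{(2)}+\mathbb E\ln\zeta^2$.

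The mixing variable $s$ for $\operatorname{sech}^4z=1-2z^2+\cdots$ has mean $4$, so Jensen's inequality gives $1/P(Q)\le\sqrt{1+4Q}$. By Eq. (5), $\mathbb E[1/P(Q_\ell)]\le\sqrt{1+4q^*}$. Summing Eq. (S8) over the layers, and using Eq. (7) and $D_L\ge D_L^\perp$, proves Theorem 2. ∎

## S3. Collapse of the input space

We follow the usual route from a negative Lyapunov exponent to synchronisation [17]. Put $\mu=\ln\chi_1-c/N$ and fix $\mu'\in(\mu,0)$. Let $\mathcal C$ be the closed cube that contains all activation vectors, and let $\Psi$ be the random map of activation vectors through $T$ layers.

For a starting point $h\in\mathcal C$, the first signal size lies in $I$. Theorem 1 therefore bounds $\mathbb E\ln\|\nabla\Psi(h)v\|^2$ by $T\mu+C$ for every unit vector $v$. Averaging over $v$ gives $\mathbb E\ln\|\nabla\Psi(h)\|^2\le T\mu+C'$, where $C'$ depends on $N$ but not on $h$ or $T$. Choose $T$ such that $T\mu+C'<T\mu'$.

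The variable

$$Y_{h,r}=\max\Big\{-\frac1r,\ \ln\sup_{B(h,2r)}\|\nabla\Psi\|^2\Big\}$$

has finite variance, since $\|\nabla\Psi\|$ is at most the product of the norms of the weight matrices. It decreases to $\ln\|\nabla\Psi(h)\|^2$ as $r\downarrow0$. By monotone convergence and compactness, finitely many balls $B(h_i,r_i)$ with $\mathbb E\,Y_{h_i,r_i}\le T\mu'$ cover $\mathcal C$. Let $r=\min r_i$.

Before each block of $T$ layers, select a ball that contains the current image of one fixed input. As long as the diameter $d$ is at most $r$, the increment of $\ln d^2$ over the block is at most the corresponding $Y$. These variables have conditional means at most $T\mu'<0$ and bounded conditional variances. By the martingale maximal inequality, applied on dyadic ranges, there is a fixed $b$ such that their partial sums never exceed $b$ with probability at least $\frac12$. By the martingale law of large numbers, the sums grow at a rate of at most $T\mu'$ per block.

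Thus, once $d^2\le r^2e^{-b}$, there is probability at least $\frac12$ that $d$ stays below $r$ at the end of every later block and that $\limsup L^{-1}\ln d_L^2\le\mu'$. Layers inside a block do not affect this limit, because the logarithms of the norms of the weight matrices are almost surely $o(L)$.

Whatever the past, each layer has a fixed positive probability of having weights so small that it maps $\mathcal C$ to a set with $d^2\le r^2e^{-b}$. A failed attempt is therefore always followed by another, and almost surely one succeeds. Letting $\mu'\downarrow\mu$ proves the Corollary. ∎

## S4. The opposite shift

### S4.1. The gain from signal fluctuations

Fix a sigmoid and $\sigma_b>0$, and put $x_\ell=Q_\ell-q^*$, with $x_0=0$. Concavity gives $|F(Q)-q^*|\le(1-\sigma_b^2/q^*)|Q-q^*|$. The noise $Q_{\ell+1}-F(Q_\ell)$ is an average of $N$ bounded, centred, conditionally independent terms. Hence $\|x_\ell\|_4=O(N^{-1/2})$, uniformly in $\ell$.

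Let $v=\sigma_w^4\operatorname{Var}[\phi(\sqrt{q^*}\zeta)^2]$. Taylor expansion on the compact interval $I$ gives

$$\begin{aligned}
\mathbb E\,x_{\ell+1}^2&=F'^2\,\mathbb E\,x_\ell^2+v/N+O(N^{-3/2}),\\
\mathbb E\,x_{\ell+1}&=F'\,\mathbb E\,x_\ell+\tfrac12F''\,\mathbb E\,x_\ell^2+O(N^{-3/2}),
\end{aligned}$$

with derivatives taken at $q^*$. For large $\ell$ it follows that $\mathbb E\ln P(Q_\ell)=\ln P(q^*)+\Gamma/N+O(N^{-3/2})$, where

$$\Gamma=\frac{v}{2(1-F'^2)}\Big[(\ln P)''+\frac{(\ln P)'F''}{1-F'}\Big].$$

This is the sum of the last two terms of $a_1$ in Ref. [11].

On $I$, the function $P$ is bounded below. The norm $\|\ln a_{(2)}\|_2$ is bounded, because $a_{(2)}$ is at least the smaller of any two fixed $a_j$. Equations (S8) and (S9) therefore give

$$\mu_N^-\ge\ln\chi_1+\frac1N\Big[\Gamma-\frac7{P(q^*)}\Big]-O(N^{-3/2}),\tag{S10}$$

locally uniformly in the variances. It remains to make the bracket large.

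Put $\omega(Q)=P(Q)-V'(Q)=-\mathbb E[\phi\phi'']$. On the mean-field edge of chaos, $1-F'=\omega/P$ and $F''=(P'-\omega')/P$. Substituting these,

$$\Gamma=\frac v{2(1+F')}\Big[\Big(\frac{P'}\omega\Big)'+F'\Big(\frac{P'}\omega\Big)^2\Big]\ge\frac v4\Big(\frac{P'}\omega\Big)',\tag{S11}$$

where the inequality holds whenever $(P'/\omega)'\ge0$.

### S4.2. The activation

For large $M$, let $\varepsilon=Me^{-(M^2-1)/2}$. Let $\phi$ be the odd continuous function with slope $1$ on $(0,1)$, slope $1-\varepsilon$ on $(1,M)$, and slope $0$ beyond $M$. We take the point of the edge with $q^*=1$, that is, $\sigma_w^2=1/P(1)$ and $\sigma_b^2=1-V(1)/P(1)$. The bias variance is positive by the Gaussian Poincaré inequality, which is strict for a non-linear odd function.

Writing $\varphi_Q$ for the density of $\mathcal N(0,Q)$, we have

$$\begin{aligned}
\omega&=2\varepsilon\,\varphi_Q(1)+2(1-\varepsilon)\phi(M)\,\varphi_Q(M),\\
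-QP'&=\varepsilon(2-\varepsilon)\,\varphi_Q(1)+(1-\varepsilon)^2M\,\varphi_Q(M).
\end{aligned}$$

Let $t(Q)$ be the share of the second term in $\omega$. Then

$$-\frac{QP'}\omega=y_1(1-t)+y_2t,\qquad y_1=1-\frac\varepsilon2,\qquad y_2=\frac{(1-\varepsilon)M}{2\phi(M)}.$$

The odds $t/(1-t)$ are proportional to $e^{-(M^2-1)/2Q}$, so $t'=\frac12(M^2-1)\,t(1-t)$ at $Q=1$. As $M\to\infty$ we have $t(1)\to\frac12$, $y_1\to1$ and $y_2\to\frac12$. Hence

$$\Big(\frac{P'}\omega\Big)'(1)\ge(y_1-y_2)\,t'(1)\sim\frac{M^2}{16}.$$

At the same time $P(1)\to1$ and $v\to2$. By Eq. (S11), $\Gamma\ge(1+o(1))M^2/32$. We fix $M$ such that $\Gamma-7/P(1)>A+1$.

Finally, convolve $\phi$ with a narrow Gaussian and again take the point of the edge with $q^*=1$. The new activation is a real-analytic sigmoid, since its derivative is a positive combination of two smoothed indicators of symmetric intervals. The quantities in $\Gamma-7/P$ are integrals of $\phi^2$, $\phi^4$ and $\phi'^2$ against polynomials times a Gaussian, so they converge as the smoothing tends to zero. For narrow enough smoothing the bracket in Eq. (S10) still exceeds $A+1$, and by continuity it exceeds $A+\frac12$ for nearby variances. This gives the bound of Theorem 3.

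For a smooth sigmoid, $0\le z\phi'\le\phi$ and $\phi''\le0$ on $z>0$. Hence $-QP'=-\mathbb E[z\phi'\phi'']\le\omega$. On the edge of chaos, therefore,

$$\frac{\partial\ln\chi_1}{\partial\sigma_w^2}=P+\frac{VP'}\omega\ge P-\frac V{q^*}>0,$$

which completes the proof of Theorem 3. ∎
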